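\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tC}{\tilde C}
\newcommand{\Hd}{\mathcal H}
\newcommand{\remarks}{\medskip\noindent{\bf Remarks.}}
\newcommand{\rem}[1]{\smallskip\noindent{\bf #1.}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Refine}{Refine}

\begin{document}
\title{The Price of Approximate Projections in Signal Space Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal space methods recover a signal that is sparse in an arbitrary dictionary
by calling two approximate projections. One comes within a factor $C>1$ of the
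smallest squared residual, and the other captures a fraction $\tC<1$ of the
largest energy. Giryes and Needell proved near-oracle performance under Gaussian
noise when $(1+\sqrt C)^2(1-\tC)<1$. We determine the best worst-case error for
all values of the constants. Our lower bounds use highly redundant dictionaries
in high dimension, and hold for every method whose projection calls and atom
look-ups number at most one percent of the atoms. With one pair of projections,
and sparsity above an absolute constant, the near-oracle squared error and the
number of measurements must both grow by the factor $\Lambda=1+C(1-\tC)/\tC$.
An estimate that is pruned to be sparse loses a further factor $C$. A greedy
algorithm matches all three bounds up to absolute constants. When projections
are available at arbitrarily many multiples of the sparsity, each enlarging the
support by an integer factor $\zeta$, the optimal loss for fixed $\zeta,\tC$ and
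large $C$ is $C^{\theta+o(1)}$, where
$\theta=\min\{1,\log(1+\zeta)/\log\frac1{1-\tC}\}$.
\end{abstract}

\section{Introduction}

We study the estimation of a signal $x\in\R^d$ from the measurements
\begin{equation}
y=Mx+e,
\end{equation}
where $M\in\R^{m\times d}$ is known and $e\sim N(0,\sigma^2I_m)$. The signal is
\emph{$k$-sparse} in a dictionary $D\in\R^{d\times n}$, meaning that it is a
combination of at most $k$ columns, or atoms, of $D$. The $D$-RIP constant
$\delta_j$ of \cite{CENR} is the least number such that
\[
(1-\delta_j)\norm w^2\le\norm{Mw}^2\le(1+\delta_j)\norm w^2
\quad\text{for all $j$-sparse }w.
\]
When these constants are small, an oracle that knows the support of $x$ has
squared error $O(k\sigma^2)$. An error of order $k\sigma^2\log n$ is called
\emph{near-oracle}.

\medskip\noindent{\bf Approximate projections.}
Let $P_T$ be the orthogonal projection onto the span of the atoms indexed by
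$T$. Finding the best $T$ for a given vector is intractable in general. Signal
Space CoSaMP (SSCoSaMP) \cite{DNW} therefore leaves this task to approximate
procedures. We use the two notions of \cite{GN1}, with the names given to them
in \cite{HIS1}.

\begin{defn}\label{def:proc}
A \emph{tail procedure} of order $k$, size $s\ge k$ and constant $C>1$ maps each
$z\in\R^d$ to a support $\mathcal S(z)$ of at most $s$ atoms such that
\[
\norm{z-P_{\mathcal S(z)}z}^2\le C\norm{z-P_Tz}^2\quad\text{whenever }|T|\le k.
\]
A \emph{head procedure} of order $\ell$, size $L\ge\ell$ and constant
$\tC\in(0,1)$ maps each $z$ to a support $\tilde{\mathcal S}(z)$ of at most $L$
atoms such that
\[
\norm{P_{\tilde{\mathcal S}(z)}z}^2\ge\tC\norm{P_Tz}^2
\quad\text{whenever }|T|\le\ell.
\]
\end{defn}

Our starting point is the following result of Giryes and Needell. We state it
with the head order that its proof uses; see Section~\ref{sec:cond}.

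\begin{thm}[\cite{GN2}]\label{thm:GN}
Run SSCoSaMP with a tail procedure of order $k$ and size $\zeta k$ and a head
procedure of order $(\zeta+1)k$ and size $2\zeta k$. Suppose that
\begin{equation}\label{eq:GN}
(1+\sqrt C)^2(1-\tC)<1
\end{equation}
and that $\delta_{(3\zeta+1)k}$ is small enough in terms of $C$ and $\tC$. Then
with high probability the squared error reaches $O(\zeta k\sigma^2\log n)$, with
an implied constant that depends on $C$ and $\tC$.
\end{thm}

For models made of coordinate subspaces, Hegde, Indyk and Schmidt \cite{HIS1}
remove a condition like \eqref{eq:GN} by boosting the head procedure. This
enlarges the supports by a factor $O(\tC^{-1}\log(2C))$. In \cite{HIS2} they
treat unions of subspaces with arbitrary fixed constants. Tirer and Giryes
\cite{TG} bound the effect of noise on unions of subspaces when the projections
are exact. On the negative side, \cite[Section~3]{HIS1} shows that iterative
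hard thresholding can stall if it has only a tail procedure. There are also
hardness results for sparse regression \cite{ZWJ,FKT,BDT,KKMR,LMW}. These rest
on complexity assumptions, and they do not supply the algorithm with approximate
projections. None of these works determines how the error must depend on $C$ and
$\tC$.

\subsection{Signal space methods}

SSCoSaMP learns about $D$ only from the atoms that the procedures return. We
allow somewhat more.

\begin{defn}
A \emph{signal space method} is given $M$, $y$ and all numerical parameters, and
makes a sequence of adaptive \emph{queries}. A query either calls a procedure at
any vector and receives the support with its atoms, or looks up one atom by its
index. The method then outputs a vector $\hat x\in\R^d$. It may use randomness
and unlimited computation.
\end{defn}

We consider two settings. An \emph{instance} consists of a dictionary,
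procedures for it as listed below, and a $k$-sparse signal.
\begin{description}
\item[Setting I.] There is one tail procedure of order $k$ and size $s$, and one
head procedure of order $\ell\ge s+k$ and size $L$. Theorem~\ref{thm:GN} has
$s=\zeta k$ and $L=2\zeta k$.
\item[Setting II.] Integers $\zeta\ge1$ and $A\ge2$ are given. There are tail
procedures for $a=1,\dots,A$ and head procedures for $a=2,\dots,A$, of order
$ak$ and size $\zeta ak$. Their constants $C$ and $\tC$ do not depend on $a$.
\end{description}

\subsection{Our contribution}

We prove matching upper and lower bounds in both settings. Put
\[
\eta=\frac{1-\tC}{\tC},\qquad \Lambda=1+C\eta,\qquad
t^*=\big\lceil\log_2(2+\norm x^2/\sigma^2)\big\rceil.
\]
The upper bounds are attained by Algorithm~\ref{alg} in
Section~\ref{sec:upper}. Its $t$-th iteration produces an estimate $x_p^t$ and a
pruned, $s$-sparse estimate $x^t$.

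\begin{thm}\label{thm:I}
There are absolute constants $c,K,k_0>0$ such that the following hold in
Setting~I.
\begin{enumerate}
\item[(a)] For every instance with $n\ge3$ and $\delta_{82\Lambda L}\le0.1$,
with probability at least $1-1/n$, all $t\ge t^*$ satisfy
\[
\norm{x_p^t-x}^2\le K\Lambda L\sigma^2\log n,\qquad
\norm{x^t-x}^2\le KC\Lambda L\sigma^2\log n.
\]
\end{enumerate}
Now let $k\ge k_0$, $n\ge d^5$ and $d\ge K'L^2\log n$, where $K'$ depends only
on $C$ and $\tC$. Fix $M$ and a signal space method that makes at most $n/100$
queries.
\begin{enumerate}
\item[(b)] If $\norm M_F^2\le2d$, there is an instance on which, with
probability at least $0.9$,
\[
\norm{\hat x-x}^2\ge c\Lambda L\sigma^2\log n,
\qquad\text{and}\qquad
\norm{\hat x-x}^2\ge cC\Lambda L\sigma^2\log n\ \text{ if $\hat x$ is $s$-sparse}.
\]
\item[(c)] If $m\le c\Lambda L\log n$, then for every $R$ there is an instance
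on which $\norm{\hat x-x}\ge R$ with probability at least $0.9$. This holds even
if $\sigma=0$.
\end{enumerate}
\end{thm}

\remarks

\rem1 Condition \eqref{eq:GN} gives $\eta<1/(C+2\sqrt C)$, and hence
$\Lambda<2$. By Theorem~\ref{thm:I}, an error $O(L\sigma^2\log n)$ with a
uniform constant is attainable exactly when $C(1-\tC)/\tC$ stays bounded. So a
product condition like \eqref{eq:GN} is needed by every signal space method.

\rem2 Part (b) covers $M=I_d$, for which all $D$-RIP constants vanish. No
stronger $D$-RIP assumption can remove the loss.

\rem3 SSCoSaMP returns an $s$-sparse vector. Its worst-case error is therefore
at least of order $C\zeta k\sigma^2\log n$, even under \eqref{eq:GN}. The
unpruned estimate of Algorithm~\ref{alg} avoids the factor $C$.

\medskip
A procedure that works at one order often works at every order. One might then
hope for the logarithmic dependence on $C$ that holds for coordinate models. Our
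second theorem rules this out and finds the exponent. Let
\[
\theta=\min\Big\{1,\ \frac{\log(1+\zeta)}{\log(1/(1-\tC))}\Big\}.
\]

\begin{thm}\label{thm:II}
Fix $\zeta$, $\tC$ and $\epsilon\in(0,\theta)$. There are $C_0$ and $\delta>0$,
depending only on these, such that the following hold in Setting~II for all
$C\ge C_0$ and $k\ge1$.
\begin{enumerate}
\item[(a)] Let $A\ge C^{\theta+\epsilon}$. For every instance with $n\ge3$ and
$\delta_{C^{\theta+\epsilon}k}\le\delta$, with probability at least $1-1/n$,
\[
\norm{x_p^t-x}^2\le C^{\theta+\epsilon}k\sigma^2\log n\quad\text{for all }t\ge t^*.
\]
\item[(b)] Let $A$ be arbitrary, $n\ge d^5$ and $d\ge K'k^2\log n$, where $K'$
depends only on $A,C,\tC,\zeta,\epsilon$. Fix $M$ and a signal space method that
makes at most $n/100$ queries. If $\norm M_F^2\le2d$, there is an instance on
which, with probability at least $0.9$,
\[
\norm{\hat x-x}^2\ge C^{\theta-\epsilon}k\sigma^2\log n.
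\]
If $m\le C^{\theta-\epsilon}k\log n$, the conclusion of Theorem~\ref{thm:I}(c)
holds.
\end{enumerate}
\end{thm}

\remarks

\rem1 There is a transition at $\tC=\zeta/(1+\zeta)$. Up to this value
$\theta=1$, so higher orders do not improve on the exponent of a single pair.
Above it they do, but the loss is always a positive power of $C$.

\rem2 For example, with $\zeta=1$ the loss is $C^{1+o(1)}$ when $\tC\le1/2$, and
$C^{1/2+o(1)}$ when $\tC=3/4$.

\subsection{Organization}

Section~\ref{sec:notation} collects notation and basic facts.
Section~\ref{sec:dict} constructs the dictionary for the lower bounds.
Section~\ref{sec:main} gives the algorithm and derives both theorems from a
sequence of lemmas. These are proved in Section~\ref{sec:proofs}, and
Section~\ref{sec:concl} concludes.

\section{Notation and Consequences of the Definitions}\label{sec:notation}

Vector norms are Euclidean, $\norm\cdot_F$ is the Frobenius norm, and
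$[r]=\{1,\dots,r\}$. For a subspace $V$, the orthogonal projection onto it is
$P_V$. Vectors $w,w'$ are \emph{$\gamma$-orthogonal} if
$|\ip w{w'}|\le\gamma\norm w\norm{w'}$. In that case $\norm{w+w'}^2$ lies
between $1-\gamma$ and $1+\gamma$ times $\norm w^2+\norm{w'}^2$.

We use two standard facts. First, if $w$ and $w'$ lie in the span of the same
$j$ atoms, then
\begin{equation}\label{eq:rip}
|\ip{(M^*M-I)w}{w'}|\le\delta_j\norm w\norm{w'}.
\end{equation}
Second, if $g$ is a centered Gaussian vector whose covariance has rank at most
$j$ and norm at most $\lambda^2$, then
\begin{equation}\label{eq:gauss}
\mathbb P\big(\norm g>\lambda(\sqrt j+t)\big)\le\exp(-t^2/2).
\end{equation}
Take $t^2=2(j+1)\log n$ and a union bound over at most $n^j$ supports. This
gives the noise bound of \cite{GN2} in the following form.

\begin{lem}\label{lem:noise}
Let $\nu_j=\max_{|T|\le j}\norm{P_TM^*e}$. If $\delta_j\le0.1$ and $n\ge3$, then
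$\nu_j^2\le10j\sigma^2\log n$ with probability at least $1-1/n$.
\end{lem}

Write $\Hd(z)=P_{\tilde{\mathcal S}(z)}z$. The quantity $\eta$ enters through
the next inequality.

\begin{lem}\label{lem:head}
Let the head procedure have order $\ell$, let $h$ be $\ell$-sparse, and let
$w=\Hd(h+g)$ for any $g\in\R^d$. Then
\[
\norm{h-w}^2+2\ip g{h-w}\le\eta\norm h^2.
\]
\end{lem}

\begin{proof}
Let $z=h+g$ and let $T$ be a support of $h$. Then
$\norm w^2\ge\tC\norm{P_Tz}^2\ge2\ip zh-\norm h^2/\tC$. Hence
$\norm{z-w}^2=\norm z^2-\norm w^2\le\norm g^2+\eta\norm h^2$. Now expand
$z-w=g+(h-w)$.
\end{proof}

\section{The Hard Dictionary}\label{sec:dict}

The signal will be a single unknown atom, the sum of a multiple of a known
vector $v$ and a random vector $u$. Both procedures will withhold this atom. A
tail procedure may do so when $u$ carries a fraction of order $1/C$ of its
energy. A head procedure must offer a substitute that imitates $v$ and also fits
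some noise. We must prevent small supports from using the substitutes to cancel
$v$ and expose $u$. To this end, each substitute will be accessible only by
combining a prescribed number of atoms.

\subsection{Decoys}

A \emph{skeleton} consists of unit vectors $v,f_1,\dots,f_r$ in a Euclidean
space $Y$ and \emph{thresholds} $L_1,\dots,L_r$, each equal to the size of some
head procedure. We call the $f_j$ \emph{decoys}. For $S\subseteq[r]$ let
$V_S=\spn(v,f_j:j\in S)$. We need numbers $\kappa$ and $F_\ell$ such that, for
each head procedure, of order $\ell$ and size $L$, and each $S$ with
$\sum_{j\in S}L_j<\ell$:
\begin{enumerate}
\item[(S1)] for every $z\in Y$ there is $j$ with $L_j=L$ and
$|\ip z{f_j}|\ge\kappa\norm{P_{V_S}z}$;
\item[(S2)] $\dist\big(v,\spn(f_j:j\in S)\big)^2\ge1/F_\ell$.
\end{enumerate}
In Setting~I take $Y=\R v$, $r=1$, $f_1=v$ and $L_1=L$. Only $S=\emptyset$
qualifies, so $\kappa=F_\ell=1$. In Setting~II a support of high order can
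contain decoys made for lower orders. The resulting combinations need decoys of
their own.

\begin{lem}\label{lem:skel}
Let $0<\vartheta<\theta$. There is $\kappa\in(\max\{\tC^{1/2},1/2\},1)$,
depending only on $\zeta,\tC,\vartheta$, such that Setting~II has a skeleton
with this $\kappa$ and $F_{ak}=2a^{1/\vartheta}$, for every $A$. Neither $r$ nor
$\dim Y$ depends on $k$.
\end{lem}

\subsection{Locks}

The next lemma enforces the thresholds. It is a real-valued analogue of
threshold secret sharing \cite{Shamir}. Near-dependencies among columns are also
the source of hardness in \cite{BDT,KKMR}.

\begin{lem}\label{lem:lock}
Let $L_1,\dots,L_r\ge2$ and $\Delta\in(0,1)$, and let
$\mathcal Q_1,\dots,\mathcal Q_r\subset\R^d$ be finite sets of \emph{payloads}.
Let $E_0\subset E_1\subset\dots\subset E$ be subspaces of $\R^d$ with
$\dim E_i=i$ and $\dim E=\sum_j(L_j-1)$. There is a dictionary $D^0$, divided
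into $r$ \emph{locks}, with the following properties. Lock $j$ has
$L_j|\mathcal Q_j|$ atoms, each the sum of a vector in $E$ and a payload in
$\mathcal Q_j$. Moreover:
\begin{enumerate}
\item[(a)] For any $q_1,\dots,q_{L_j}\in\mathcal Q_j$ and $w_E\in E_{L_j-1}$
with $\norm{w_E}\le1$, the vector $w_E+\sum_iq_i$ is within distance $\Delta$ of
an $L_j$-sparse vector.
\item[(b)] Let $|T|\le\dim E$, and call lock $j$ \emph{open} if $T$ contains at
least $L_j$ of its atoms. Every vector in $\range(D^0_T)$ equals $w_E+q+w'$,
where $w_E\in E_{|T|}$, $\norm{w'}\le\Delta\norm{w_E}$, and $q$ is a combination
of the payloads of those atoms of $T$ that lie in open locks.
\end{enumerate}
\end{lem}

\subsection{The instance}\label{sec:inst}

In Setting~I put $\omega=1/2$. In Setting~II apply Lemma~\ref{lem:skel} with
$\vartheta=\theta-\epsilon/2$ and put $\omega=\kappa$. Let $\bar L$ be the
largest size of a procedure. We fix $\gamma>0$ small enough in terms of
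$C,\tC,\kappa$, and then take $K'$ large enough. In particular $d$ and $n$ are
large.

Split the coordinates of $\R^d$ into $\lceil d/p\rceil$ \emph{groups} of size at
most
\[
p=\Big\lfloor\frac{\log n}{5\log(3/(1-\omega))}\Big\rfloor.
\]
Then $c_\omega\log n\le p\le\log n$, where $c_\omega>0$ depends only on
$\omega$. For each group choose a $(1-\omega)$-net of its unit sphere with at
most $(3/(1-\omega))^p\le n^{1/5}$ points. For every $z$, some net vector $b$
has $\ip zb$ at least $\omega$ times the norm of $z$ on that group.

Next embed the orthogonal sum $U=E\oplus Y$ in $\R^d$, where
$\dim E=\sum_j(L_j-1)\le r\bar L$. To do so, split the coordinates into $\dim U$
classes of size at least $d/(2\dim U)$, and let $U$ consist of the vectors that
are constant on each class. A unit vector of $U$ has squared entries at most
$2\dim U/d$. The assumption on $d$ gives $2\bar Lp\dim U\le\gamma^2d$. Therefore
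\begin{equation}\label{eq:flat}
\text{vectors in $U$ are $\gamma$-orthogonal to vectors supported on at most
$\bar L$ groups.}
\end{equation}

Let $\mathcal Q_j$ consist of the vectors $\alpha f_j$ and $\alpha b$, where $b$
is any net vector and $\alpha\in d^{-2}\mathbb Z\cap[-1,1]$. Apply
Lemma~\ref{lem:lock} with $\Delta=d^{-2}$ and any chain $(E_i)$. Since
$n\ge d^5$ and $d\ge12r\bar L$, the number of atoms of $D^0$ is at most
$r\bar L\cdot3d^2\cdot2dn^{1/5}\le n/2$.

Finally, for a parameter $\tau>0$ let
\begin{equation}
x=\beta\tau v+u,\qquad \beta^2=\frac{C-1}2,\qquad
u\sim N\Big(0,\frac{\tau^2}dI_d\Big).
\end{equation}
Extend $D^0$ to $n$ columns with copies of its first atom, and replace one of
the added columns, chosen uniformly at random, by $x$. This is $D$.

The \emph{blind answer} of a procedure at $z$ is the support in $D^0$, of the
permitted size, that maximizes $\norm{P_Tz}$. Ties are broken by a fixed rule.
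Each procedure returns its blind answer whenever that answer satisfies
Definition~\ref{def:proc} for $D$ at $z$. Otherwise it returns an optimal
support in $D$. These procedures are valid at every $z$.

\section{Main Results}\label{sec:main}

\subsection{Theorem Conditions}\label{sec:cond}

For a fixed dictionary, a matrix with independent $N(0,1/m)$ entries has
$\delta_j\le\delta$ with high probability once $m$ is a large enough multiple of
$\delta^{-2}j\log n$ \cite{CENR}. So Theorem~\ref{thm:I}(a) applies with
$m=O(\Lambda L\log n)$, which matches part (c). In the same way, $\theta$ is the
optimal exponent for the number of measurements in Setting~II. The assumption
$\norm M_F^2\le2d$ fixes the scale of $M$ against the noise, and holds for
unit-norm columns.

Some limit on the queries is necessary. A method that reads all of $D$ can run
least squares over all supports and dispense with the procedures.

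The theorems of \cite{GN1,GN2} are stated for a head procedure of order $2k$.
The proof in \cite{GN2} applies it to $x-x^{t-1}$, which is $(\zeta+1)k$-sparse.
We have therefore used the order $s+k$, as \cite{HIS1} does. The two agree when
$\zeta=1$. For $\zeta>1$ the order $2k$ can fail. Take $M=I_4$, $\sigma=0$,
$k=1$, $\zeta=2$, and the atoms
\[
d_1=(1,0,0,0),\quad d_2=(0,1,0,0),\quad d_3=(0,0,1,1),\quad x=(1,1,\alpha,0).
\]
Let the head procedure return $\{d_1,d_2,d_3\}$ at $x$ and at $(0,0,\alpha,0)$.
Let the tail procedure return $\{d_1,d_2\}$ at $(1,1,\alpha/2,\alpha/2)$. Let
both be exact elsewhere. At orders $2$ and $1$ respectively, their constants are
$1\pm O(\alpha^2)$. Yet every iterate of SSCoSaMP equals $(1,1,0,0)$.

\subsection{Upper Bounds}\label{sec:upper}

\begin{algorithm}[ht]
\caption{Refine and prune}\label{alg}
\begin{algorithmic}
\STATE Set $x^0=0$.
\FOR{$t=1,2,\dots$}
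\STATE Refine: $x_p^t=x^{t-1}+\Refine(y-Mx^{t-1})$.
\STATE Prune with the tail procedure of order $k$:
$x^t=P_{\mathcal S(x_p^t)}x_p^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The refinement step will satisfy, for every $(s+k)$-sparse $h$,
\begin{equation}\label{eq:refine}
\norm{\Refine(Mh+e)-h}^2\le\frac{\norm h^2}{8C}+\mathcal E,
\end{equation}
where $\mathcal E$ depends on the noise but not on $h$. The tail guarantee gives
$\norm{x^t-x}\le(1+\sqrt C)\norm{x_p^t-x}$. Applying \eqref{eq:refine} with
$h=x-x^{t-1}$, we obtain by induction
\begin{equation}\label{eq:outer}
\norm{x_p^t-x}^2\le2^{-t}\norm x^2+2\mathcal E,\qquad
\norm{x^t-x}^2\le4C\norm{x_p^t-x}^2.
\end{equation}

In Setting~I let $J=\lceil80\Lambda\rceil$ and $J_0=\lceil\log_{10}(16C)\rceil$.
Given a residual $y_r$, start from $w_{-J_0}=0$ and compute, for $-J_0<j\le J$,
\begin{equation}\label{eq:RI}
w_j=\Hd\Big(w_{j-1}+M^*(y_r-Mw_{j-1})+\frac14\sum_{1\le i<j}M^*(y_r-Mw_i)\Big).
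\end{equation}
Return $\Refine(y_r)=(w_1+\dots+w_J)/J$. The first $J_0$ steps are projected
gradient steps, as in \cite{Blu}. The later steps feed back the accumulated
error. This is a form of the relaxed greedy algorithm \cite{Jones,BCDD}. A
related rate $O(1/(\tC J))$ is known for Frank--Wolfe with an approximate oracle
\cite{ZS}. We need the rate $\eta/J$, which vanishes as $\tC\to1$, together with
control of the noise.

\begin{lem}\label{lem:RI}
If $\delta_{82\Lambda L}\le0.1$, then \eqref{eq:RI} satisfies \eqref{eq:refine}
with $\mathcal E=20J\nu_{2L}^2$.
\end{lem}

Together with \eqref{eq:outer} and Lemma~\ref{lem:noise}, this proves
Theorem~\ref{thm:I}(a). It also proves Theorem~\ref{thm:II}(a) when $\theta=1$.
Indeed, take $s=\zeta k$, $\ell=(1+\zeta)k$ and $L=\zeta\ell$, so that
$\Lambda L=O(Ck)$ for fixed $\zeta$ and $\tC$.

When $\theta<1$ we boost as in \cite{HIS1}, but let the order grow. Let $\Hd_i$
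use the head procedure of order $(1+\zeta)^ik$. Put $w_0=0$ and
\begin{equation}\label{eq:RII}
w_i=w_{i-1}+\Hd_i\big(M^*(y_r-Mw_{i-1})\big)\quad(1\le i\le N),
\qquad \Refine(y_r)=w_N.
\end{equation}

\begin{lem}\label{lem:RII}
Let $1-\tC<\lambda<1$, $N=\lceil\log(8C)/\log(1/\lambda)\rceil$ and
$j=(1+\zeta)^{N+1}k$. There are $\delta\in(0,0.1]$ and $K_1$, depending only on
$\lambda$ and $\tC$, such that if $\delta_j\le\delta$ then \eqref{eq:RII}
satisfies \eqref{eq:refine} with $s=\zeta k$ and $\mathcal E=K_1\nu_j^2$.
\end{lem}

Choose $\lambda$ so that $\log(1+\zeta)/\log(1/\lambda)=\theta+\epsilon/2$. Then
$j=O(C^{\theta+\epsilon/2}k)$. For $C\ge C_0$ all constants are absorbed by the
remaining factor $C^{\epsilon/2}$, and Theorem~\ref{thm:II}(a) follows.

\subsection{Lower Bounds}

We use the random instance of Section~\ref{sec:inst}, and set
\begin{equation}\label{eq:rho}
\rho=\frac{\Lambda Lp}{64000}\ \text{ in Setting~I},\qquad
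\rho=2C^{\theta-\epsilon}k\log n\ \text{ in Setting~II}.
\end{equation}
In both cases $\rho\ge\log n$; in Setting~I this is why we need $k\ge k_0$. Call
a vector $z$ \emph{typical} if
\begin{enumerate}
\item[(T1)] $|\ip zu|\le20\sqrt{\rho/d}\,\norm z\norm u$, and
\item[(T2)] $u$ is $\gamma$-orthogonal to every vector in $\R z+U+\R^\Gamma$,
for every union $\Gamma$ of $\bar L$ groups.
\end{enumerate}
Here $\R^\Gamma$ is the space of vectors supported on $\Gamma$. Any $\bar L$
atoms of $D^0$ lie in one of the spaces $U+\R^\Gamma$.

\begin{lem}\label{lem:typ}
Suppose either that $\norm M_F^2\le2d$ and $\tau^2=\rho\sigma^2$, or that
$m\le\rho$. Let $z_1,\dots,z_n$ be functions of $y$ and of an independent random
seed. With probability at least $0.95$, all $z_i$ are typical and
\begin{equation}\label{eq:unorm}
\tfrac34\tau^2\le\norm u^2\le2\tau^2.
\end{equation}
\end{lem}

\begin{lem}\label{lem:blind}
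If \eqref{eq:unorm} holds and $z$ is typical, then every procedure returns its
blind answer at $z$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:I}(b),(c) and Theorem~\ref{thm:II}(b)]
Consider the \emph{blind run} of the method. In it, every call receives the
blind answer, and every look-up is answered as if $x$ had not been inserted. Its
queries and its output $\hat x$ depend only on $y$ and the seed, and are
independent of the position of $x$. So it looks up that position with
probability at most $0.02$. By Lemma~\ref{lem:typ}, with probability at least
$0.9$ it misses that position, \eqref{eq:unorm} holds, and all its query vectors
and $\hat x$ are typical. On this event, Lemma~\ref{lem:blind} and induction
over the queries show that the real run equals the blind run. By (T2) for
$\hat x$,
\begin{equation}\label{eq:err}
\norm{\hat x-x}^2\ge(1-\gamma)\big(\norm{\hat x-\beta\tau v}^2+\norm u^2\big)
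\ge\tau^2/2.
\end{equation}

Suppose also that we are in Setting~I and $\hat x$ is $s$-sparse. Write
$\hat x=w_0+\alpha x$, where $w_0$ uses at most $s<L$ atoms of $D^0$. Then
$\alpha u$ lies in some $\R\hat x+U+\R^\Gamma$, so (T2) forces $\alpha=0$. The
lock is not open, and $v\perp E$. By Lemma~\ref{lem:lock}(b), $\hat x$ is
$\gamma$-orthogonal to $v$. Hence \eqref{eq:err} improves to
\[
\norm{\hat x-x}^2\ge(1-\gamma)^2\big(\beta^2+\tfrac34\big)\tau^2\ge C\tau^2/4.
\]

These bounds hold with probability at least $0.9$ over the instance, the noise
and the seed. They therefore hold with that probability for some fixed instance.
If $\norm M_F^2\le2d$, we take $\tau^2=\rho\sigma^2$. If $m\le\rho$, we take
$\tau$ as large as we like.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:skel}}

Define $\eta'$ by $1+1/\eta'=(1+\zeta)^{1/\vartheta}$. Since $\vartheta<\theta$
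and $1+1/\eta=1/(1-\tC)$, we have $\eta'<\min\{\eta,1\}$. So we may fix
\[
\max\{\tC^{1/2},1/2\}<\kappa<(1+\eta')^{-1/2}.
\]
Each decoy will be a target vector plus an error of squared length $\eta'$ in a
new direction. We first bound how well such decoys can cancel $v$. This is where
the exponent arises.

\begin{lem}\label{lem:price}
Let $v,\xi_1,\dots,\xi_r$ be orthonormal and let
$\tilde f_j=w_j+\sqrt{\eta'}\,\xi_j$. Given prices $\pi_j$, write
$\pi(S)=1+\sum_{j\in S}\pi_j$ and $\tilde V_S=\spn(v,\tilde f_j:j\in S)$.
Suppose that for each $j$ there is $S_j\subseteq[j-1]$ with
\[
w_j\in\tilde V_{S_j},\qquad\norm{w_j}\le1,\qquad\pi_j\ge\zeta\,\pi(S_j).
\]
Then for all $S\subseteq[r]$ and all real coefficients,
\[
\alpha_0^2\le\pi(S)^{1/\vartheta}\,
\Big\|\alpha_0v+\sum_{j\in S}\alpha_j\tilde f_j\Big\|^2.
\]
\end{lem}

\begin{proof}
We use induction on $r$. The case $r=0$ is trivial.

First let $S\ne[r]$. Pick $i\notin S$, and let $\Pi$ be the orthogonal
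projection onto $\xi_i^\perp$. It fixes $v$ and the $\tilde f_j$ with $j<i$, and
it maps $\tilde f_i$ to $w_i$. The $r-1$ vectors
$\Pi\tilde f_j=\Pi w_j+\sqrt{\eta'}\xi_j$, $j\ne i$, satisfy the hypotheses with
the same prices. Indeed, if $i\in S_j$, replace $S_j$ by
$(S_j\setminus\{i\})\cup S_i$. This does not increase $\pi(S_j)$, because
$\pi(S_i)\le\pi_i$. Since $\Pi$ does not increase norms, the claim for $S$
follows from the induction hypothesis.

Now let $S=[r]$. Choose $\phi_1,\dots,\phi_r$ in turn so that
$\phi=v+\sum_j\phi_j\xi_j$ is orthogonal to every $\tilde f_j$. Thus
$\phi_j=-\ip\phi{w_j}/\sqrt{\eta'}$. The number $\ip\phi{w_j}$ is the
coefficient of $v$ when $w_j$ is written as a combination of $v$ and the
$\tilde f_i$, $i\in S_j$. As $S_j\ne[r]$, the first case gives
$\phi_j^2\le\pi(S_j)^{1/\vartheta}/\eta'$. For $a\ge b>0$, convexity gives
\[
(a+\zeta b)^{1/\vartheta}-a^{1/\vartheta}\ge
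(b+\zeta b)^{1/\vartheta}-b^{1/\vartheta}=b^{1/\vartheta}/\eta'.
\]
With $a=\pi([j-1])$ and $b=\pi(S_j)$, this shows that
$\phi_j^2\le\pi([j])^{1/\vartheta}-\pi([j-1])^{1/\vartheta}$. Summing gives
$\norm\phi^2\le\pi([r])^{1/\vartheta}$. The claim follows from
$\alpha_0=\ip\phi{\alpha_0v+\sum_j\alpha_j\tilde f_j}$ and Cauchy--Schwarz.
\end{proof}

We build such a system in stages $a=2,\dots,A$, using a large integer $Q$. At
stage $a$, consider every set $S$ of decoys from earlier stages with
$\pi(S)\le a$, including the empty set. For each $w$ in a finite $(1/Q)$-net of
the unit sphere of $\tilde V_S$, add a \emph{batch} of $Q$ decoys
$w+\sqrt{\eta'}\xi_j$. Each has its own new $\xi_j$, the price $\pi_j=\zeta a$
and the threshold $L_j=\pi_jk$.

Prices are integers, so $\sum_{j\in S}L_j<ak$ is equivalent to $\pi(S)\le a$.
Such a set contains only decoys from stages before $a$, so it was considered at
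stage $a$. Let $N_a$ be the largest number of directions $\xi_j$ that occur in a
space $\tilde V_S$ with $\pi(S)\le a$. Then $N_1=0$ and $N_a\le a(1+N_{a-1})$.
Hence $N_A$ is bounded independently of $Q$.

A query could be chosen to correlate negatively with all the errors in a batch.
To prevent this, we center each batch. Let $Y$ be the subspace of
$\spn(v,\xi_1,\dots,\xi_r)$ in which the $\xi$-coordinates of each batch sum to
zero. Put $f_j=P_Y\tilde f_j/\norm{P_Y\tilde f_j}$, so that
$V_S=P_Y\tilde V_S$. The projection $P_Y$ subtracts the mean of each batch. By
Cauchy--Schwarz,
\begin{equation}\label{eq:center}
\norm{P_Yw}^2\ge(1-N_A/Q)\norm w^2\qquad(w\in\tilde V_S,\ \pi(S)\le A).
\end{equation}
For $Q\ge2N_A$, this and Lemma~\ref{lem:price} give (S2) with
$F_{ak}=2a^{1/\vartheta}$.

For (S1), let $z\in Y$ and $\pi(S)\le a$. By \eqref{eq:center},
$\norm{P_{\tilde V_S}z}\ge\sqrt{1-N_A/Q}\,\norm{P_{V_S}z}$. Some net vector $w$
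of stage $a$ has $\ip zw\ge(1-1/Q)\norm{P_{\tilde V_S}z}$. Since $z\in Y$, some
$j$ in the batch of $w$ has $\ip z{\xi_j}\ge0$. As
$\norm{P_Y\tilde f_j}^2\le1+\eta'$,
\[
\ip z{f_j}\ge\frac{\ip zw}{\sqrt{1+\eta'}}\ge
\frac{(1-1/Q)\sqrt{1-N_A/Q}}{\sqrt{1+\eta'}}\,\norm{P_{V_S}z}.
\]
The last fraction exceeds $\kappa$ when $Q$ is large. \qed

\subsection{Proof of Lemma~\ref{lem:lock}}

Index the atoms of lock $j$ by the pairs $(i,q)\in[L_j]\times\mathcal Q_j$. We
give each atom a \emph{key} and then form the atom, in three steps. Each step
imposes finitely many conditions.

First take $L_j$ vectors that span $\R^{L_j-1}$ and sum to zero. Let the key of
$(i,q)$ be a small perturbation of the $i$-th of them, chosen so that any
$L_j-1$ keys of the lock are linearly independent. Call a set
$\{(i,q_i):i\in[L_j]\}$ a \emph{transversal}. If the perturbations are small
enough, the keys of each transversal have a linear dependency whose coefficients
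$\alpha_i$ are so close to $1$ that $\norm{\sum_i(\alpha_i-1)q_i}\le\Delta/2$.
Place the keys of different locks in different summands of
$\bigoplus_j\R^{L_j-1}$. A dependency among the keys of $T$ can then involve
only open locks.

Second, take orthonormal coordinates on $E$ such that the first $i$ of them span
$E_i$. Identify $\bigoplus_j\R^{L_j-1}$ with $E$ by a generic linear
isomorphism. Every $i$-dimensional subspace spanned by keys is then the graph of
a linear map $G:E_i\to E\cap E_i^\perp$. Apply
$\operatorname{diag}(\lambda,\lambda^2,\dots)$ to all keys, with $0<\lambda<1$.
This preserves dependencies, and replaces $G$ by a map of operator norm at most
$\lambda\norm G$. For small $\lambda$, every $i$-dimensional span of keys is
therefore within angle $\Delta/4$ of $E_i$.

Third, let each atom be $R$ times its key plus its payload, with $R$ large.
Write $D^0_T=R\,\mathsf K+\mathsf Q$, where the columns of $\mathsf K$ are keys
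and those of $\mathsf Q$ are payloads.

For (a), let $T$ be the transversal of $q_1,\dots,q_{L_j}$. Its span contains
$\sum_i\alpha_iq_i$. Its keys span a space of dimension $L_j-1$, so
$\norm{\mathsf K\alpha'-w_E}\le\Delta/4$ for some $\alpha'$ that is bounded
independently of $R$ and $w_E$. The span of $T$ also contains
$\mathsf K\alpha'+\mathsf Q\alpha'/R$, which is within $\Delta/2$ of $w_E$ for
large $R$. Adding the two vectors proves (a).

For (b), split a coefficient vector as $\alpha'+\alpha''$, with
$\alpha'\in\ker\mathsf K$ and $\alpha''\perp\ker\mathsf K$. Its image is
$R\,\mathsf K\alpha''+\mathsf Q\alpha'+\mathsf Q\alpha''$, and
$q=\mathsf Q\alpha'$ has the required form. For large $R$ we have
$\norm{\mathsf Q\alpha''}\le\frac\Delta4\norm{R\,\mathsf K\alpha''}$, uniformly
in $T$ and $\alpha''$. Let $w_E$ be the projection of $R\,\mathsf K\alpha''$
onto $E_{|T|}$. The remainder $w'$ then satisfies
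$\norm{w'}\le\frac\Delta2\norm{R\,\mathsf K\alpha''}\le\Delta\norm{w_E}$. \qed

\subsection{Proofs of Lemmas~\ref{lem:RI} and \ref{lem:RII}}

\begin{proof}[Proof of Lemma~\ref{lem:RI}]
Let $y_r=Mh+e$ and $\nu=\nu_{2L}$. Put $h_j=h-w_j$,
$\Sigma_j=\sum_{1\le i\le j}h_i$ and $\lambda_j=1+\max\{j-1,0\}/4$. The argument
of $\Hd$ in \eqref{eq:RI} is $h+g$, where
\[
g=(M^*M-I)h_{j-1}+\tfrac14M^*M\Sigma_{j-1}+\lambda_jM^*e.
\]
The vector $h_j$ is $2L$-sparse, and $h_{j-1},h_j$ lie in the span of $3L$
atoms. Lemma~\ref{lem:head} and \eqref{eq:rip} give
\[
\norm{h_j}^2+\tfrac12\ip{M\Sigma_{j-1}}{Mh_j}\le
\eta\norm h^2+2\big(0.1\norm{h_{j-1}}+\lambda_j\nu\big)\norm{h_j}.
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:step}
\tfrac12\norm{h_j}^2+\tfrac12\ip{M\Sigma_{j-1}}{Mh_j}\le
\eta\norm h^2+0.04\norm{h_{j-1}}^2+4\lambda_j^2\nu^2.
\end{equation}
For $j\le0$ this reads
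$\norm{h_j}^2\le0.08\norm{h_{j-1}}^2+2\eta\norm h^2+8\nu^2$. Hence
\[
\norm{h_0}^2\le(3\eta+10^{-J_0})\norm h^2+9\nu^2.
\]
For $j\ge1$ we have $\lambda_j\le J$ and
\[
2\ip{M\Sigma_{j-1}}{Mh_j}\ge
\norm{M\Sigma_j}^2-\norm{M\Sigma_{j-1}}^2-1.1\norm{h_j}^2.
\]
Sum \eqref{eq:step} over $1\le j\le J$. Since $0.5-1.1/4>0.04$, the terms
$\norm{h_j}^2$ with $j\ge1$ can be dropped, and
\[
\tfrac14\norm{M\Sigma_J}^2\le J\eta\norm h^2+0.04\norm{h_0}^2+4J^3\nu^2.
\]
The vector $\Sigma_J$ is $(J+1)L$-sparse and $J+1\le82\Lambda$, so
$\norm{M\Sigma_J}^2\ge0.9\norm{\Sigma_J}^2$. It follows that
\[
\norm{\Refine(y_r)-h}^2=\frac{\norm{\Sigma_J}^2}{J^2}\le
\Big(\frac{5\eta}J+10^{-J_0}\Big)\norm h^2+20J\nu^2.
\]
Each of the two terms in parentheses is at most $1/(16C)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:RII}]
Put $h_i=h-w_i$. By induction, $h_i$ is $(1+\zeta)^{i+1}k$-sparse, so $\Hd_i$
has the order needed for $h_{i-1}$. Its argument is $h_{i-1}+g$, with
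$g=(M^*M-I)h_{i-1}+M^*e$. Let $T$ be the support it selects. By \eqref{eq:rip},
the projection of $g$ onto the span of $T$ and the support of $h_{i-1}$ has norm
at most $\mu=\delta\norm{h_{i-1}}+\nu_j$. The head guarantee then gives
$\norm{P_Th_{i-1}}\ge\tC^{1/2}\norm{h_{i-1}}-2\mu$. Therefore
\[
\norm{h_i}^2=\norm{h_{i-1}}^2-\norm{P_Th_{i-1}}^2+\norm{P_Tg}^2
\le(1-\tC)\norm{h_{i-1}}^2+4\mu\norm{h_{i-1}}+\mu^2.
\]
For small $\delta$ and large $K_1$, the right side is at most
$\lambda\norm{h_{i-1}}^2+(1-\lambda)K_1\nu_j^2$. Iterate, and use
$\lambda^N\le1/(8C)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:typ}}

Write $u=\bar u+u'$, where $\bar u=\mathbb E[u\mid y]$. The vector $u'$ is
centered Gaussian with covariance at most $(\tau^2/d)I_d$. It is independent of
$y$ and the seed, and hence of the $z_i$. If $\mu_1,\mu_2,\dots$ are the nonzero
eigenvalues of $M^*M$, then
\[
\mathbb E\norm{\bar u}^2=\frac{\tau^2}d\sum_i
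\frac{\tau^2\mu_i}{\tau^2\mu_i+d\sigma^2}.
\]
The sum is at most $\tau^2\norm M_F^2/(d\sigma^2)\le2\rho$ in the first case,
and at most $m\le\rho$ in the second. By Markov's inequality,
$\norm{\bar u}^2\le200\rho\tau^2/d$ with probability at least $0.99$. Since $d$
is large, \eqref{eq:unorm} also holds with probability at least $0.99$.

With probability at least $1-2/n$, all $i$ satisfy
$|\ip{z_i}{u'}|\le2\tau\sqrt{(\log n)/d}\,\norm{z_i}$. As $\rho\ge\log n$ and
$(\sqrt{200}+2)\sqrt{4/3}<20$, these events give (T1).

There are at most $n^{\bar L+1}$ spaces $X=\R z_i+U+\R^\Gamma$. By
\eqref{eq:gauss}, with probability at least $1-1/n$ they all satisfy
\[
\norm{P_Xu'}\le\frac\tau{\sqrt d}
\Big(\sqrt{1+\dim U+\bar Lp}+\sqrt{2(\bar L+2)\log n}\Big).
\]
For large $K'$, both this bound and $\norm{\bar u}$ are at most $\gamma\tau/4$.
Then $\norm{P_Xu}\le\gamma\norm u$, which is (T2). \qed

\subsection{Proof of Lemma~\ref{lem:blind}}

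We may assume that $\norm z=1$. The blind answer is at least as good as any
competing support in $D^0$. So it suffices to compare it with supports
$T=T_0\cup\{x\}$, where $T_0$ is a support in $D^0$.

\medskip\noindent{\bf Tail procedures.}
Let $w=w_0+\alpha x$ with $w_0\in\range(D^0_{T_0})$, and put
$z'=z-w_0-\alpha\beta\tau v$. Then $z-w=z'-\alpha u$. By Cauchy--Schwarz,
\eqref{eq:unorm} and (T2),
\[
\norm{z-w_0}^2\le\Big(1+\frac{\beta^2\tau^2}{\norm u^2}\Big)
\big(\norm{z'}^2+\alpha^2\norm u^2\big)
\le\frac{1+\frac23(C-1)}{1-\gamma}\,\norm{z-w}^2.
\]
The last factor is at most $C$ for small $\gamma$. The blind answer has residual
at most $\norm{z-w_0}$, so it is valid.

\medskip\noindent{\bf Head procedures.}
Let the order be $\ell$ and the size $L$, so that $|T_0|\le\ell-1\le L-1$. Let
$S$ be the set of locks that are open for $T_0$. Then $\sum_{j\in S}L_j<\ell$.
Put $Z_E=\norm{P_{E_{L-1}}z}$ and $Z_V=\norm{P_{V_S}z}$, and let $Z_G$ be the
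norm of $z$ on its $L-1$ heaviest groups. By averaging over the groups,
\begin{equation}\label{eq:ZG}
Z_G^2\ge\frac{Lp}{4d},\qquad\text{and so}\qquad
Z^2:=Z_E^2+\kappa^2Z_V^2+\omega^2Z_G^2\ge\frac L{16d}.
\end{equation}
Below, $O(\gamma)$ hides only absolute constants.

We first bound from below the norm $H$ of the projection of $z$ given by the
blind answer. Take $j$ from (S1), applied to $P_Yz$. Take the best net vectors
$b_1,\dots,b_{L-1}$ of the heaviest groups, and let
\[
w^*=P_{E_{L-1}}z+\ip z{f_j}f_j+\sum_i\ip z{b_i}b_i.
\]
Then $Z_*^2:=\ip z{w^*}\ge Z^2$. By \eqref{eq:flat},
$\norm{w^*}^2\le(1+\gamma)Z_*^2$, which also implies $Z_*^2\le1+\gamma$. Round
the $L$ displayed coefficients to multiples of $d^{-2}$ and apply
Lemma~\ref{lem:lock}(a). This yields a vector that is $L$-sparse in $D^0$ and
within $(L+1)/d^2\le\gamma Z_*^2$ of $w^*$. Projecting $z$ onto that vector
shows that
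\begin{equation}\label{eq:H}
H\ge(1-O(\gamma))Z.
\end{equation}

Next we bound $\norm{P_Tz}$ from above. By Lemma~\ref{lem:lock}(b), any
$w\in\range(D_T)$ can be written as
\[
w=w_E+w_V+w_G+\alpha u+w'.
\]
Here $w_E\in E_{L-1}$, $\norm{w'}\le d^{-2}\norm{w_E}$ and
$w_V\in\alpha\beta\tau v+\spn(f_j:j\in S)$. The vector $w_G$ is supported on at
most $L-1$ groups, and is zero if $S=\emptyset$. Let
\[
W^2=\norm{w_E}^2+\norm{w_V}^2+\norm{w_G}^2+\alpha^2\norm u^2.
\]
The four vectors are pairwise $\gamma$-orthogonal by \eqref{eq:flat} and (T2),
so $\norm w\ge(1-O(\gamma))W$. By (S2),
$\alpha^2\beta^2\tau^2\le F_\ell\norm{w_V}^2$. With \eqref{eq:unorm} this gives
\begin{equation}\label{eq:psi}
\alpha^2\norm u^2\le\psi W^2,\qquad\psi=\min\Big\{1,\frac{4F_\ell}{C-1}\Big\}.
\end{equation}
By (T1) and \eqref{eq:ZG}, $|\ip zu|\le\sqrt\chi\,Z_G\norm u$, where
$\chi=1600\rho/(Lp)$. Also $\norm{w'}\le\gamma ZW$. Therefore
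\begin{equation}\label{eq:comp}
\ip zw\le Z_E\norm{w_E}+Z_V\norm{w_V}
+Z_G\big(\norm{w_G}+\sqrt\chi\,|\alpha|\norm u\big)+\gamma ZW.
\end{equation}

In Setting~I we have $\kappa=1$, $\omega=1/2$, $w_G=0$ and $1/\psi\ge C/5$. By
\eqref{eq:rho}, $4\chi=\Lambda/10\le1+\eta/(2\psi)$. Cauchy--Schwarz and
\eqref{eq:psi} turn \eqref{eq:comp} into
\[
\ip zw\le Z\big(\norm{w_E}^2+\norm{w_V}^2+4\chi\alpha^2\norm u^2\big)^{1/2}
+\gamma ZW\le\big(\sqrt{1+\eta/2}+\gamma\big)ZW.
\]
With \eqref{eq:H} we obtain $\norm{P_Tz}^2\le(1+O(\gamma))(1+\eta/2)H^2$. For
small $\gamma$ this is at most $(1+\eta)H^2=H^2/\tC$, as required.

In Setting~II we have $\omega=\kappa$, and \eqref{eq:H}--\eqref{eq:comp} give
\[
\norm{P_Tz}\le(1+O(\gamma))\,\frac{1+\sqrt{\chi\psi}}\kappa\,H.
\]
Let $\ell=ak$. Since $\min\{1,t\}\le t^\vartheta$ and $F_\ell=2a^{1/\vartheta}$,
we have $\psi\le8a/(C-1)^\vartheta$. Since $L=\zeta ak$, the factor $a$ cancels
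in the product $\chi\psi$:
\[
\chi\psi\le\frac{12800\,\rho}{kp\,(C-1)^\vartheta}
\le\frac{25600}{c_\omega}\cdot
\frac{C^{\theta-\epsilon}}{(C-1)^{\theta-\epsilon/2}}.
\]
This tends to zero as $C\to\infty$, uniformly in $a,A,k,d,n$. Since
$\kappa>\tC^{1/2}$, we get $\norm{P_Tz}^2\le H^2/\tC$ for $C\ge C_0$ and small
$\gamma$. \qed

\section{Conclusion}\label{sec:concl}

We have determined how far the near-oracle guarantee of \cite{GN2} can be
improved, over arbitrary dictionaries, by methods that rely on approximate
projections. With one pair of procedures the optimal loss is of order
$1+C(1-\tC)/\tC$, and pruning costs another factor $C$. With procedures of many
orders the loss is $C^{\theta+o(1)}$. Both losses occur already in pure
denoising.

The hard dictionaries are very redundant and very ill conditioned. The lower
bounds say nothing about a particular dictionary such as the overcomplete DFT,
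or about algorithms that read all of $D$. We have treated block size one. It
remains to find the optimal dependence on the block size in the model of
\cite{GN2}, and to remove the $o(1)$ from the exponent.

\end{document}
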